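# Capture and recapture: A one-identity proof that variant priors cannot factorize across populations

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A sequencing study finds finitely many genetic variants in each individual, yet keeps finding new ones as more individuals are added. In one population, a Poisson point process prior on variant frequencies can capture both facts [Masoero et al., 2022]. With several populations, it is tempting to choose one rate measure per population and multiply them. The main theorem of the manuscript *Double trouble* [Anonymous, n.d., Theorem S1] rules this construction out. Its two-population form is Theorem 1 of Shen et al. [2024].

Specifically, suppose the data in each population depend only on that population's parameter. The theorem says that a product rate measure of infinite mass cannot give every population a positive and finite expected number of variants per sample.

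**Related work.** The proof in Anonymous [n.d.] treats the three pairs of hypotheses in turn, though its first part already suffices. That part finds a factor of infinite mass, picks a different coordinate, and examines the factors of that coordinate's expectation. The proof outlined in Section 4 of Shen et al. [2024] likewise shows that one factor of an expectation is infinite and the other is positive. These are the simplest earlier proofs we know.

Related obstructions appear elsewhere. The Mathlib library proves that if a nonzero integrable function is independent of another function, the underlying measure has mass one [Mathlib community, n.d.]. Engelke et al. [2022] define independence for measures that explode at the origin, and characterize it by the support of the measure rather than by a product of marginals. Product rate measures of *finite* mass cause no difficulty [Ghilotti et al., 2025].

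The identity we use is classical for finite populations. It is the capture–recapture formula of Petersen [1896] and Lincoln [1930]; see also Sekar and Deming [1949]. For a Poisson number of species with finite mean, it amounts to the shared-species calculation in Stolf et al. [2026, Proposition 2].

**Our contribution.** We observe that the capture–recapture formula, with its denominator cleared, stays valid at infinite mass and gives the theorem at once (Section 2). The proof uses the hypotheses only through two fixed coordinates. It never asks which factors are zero, finite, or infinite. The same identity weakens the assumptions and gives the total mass exactly (Section 3).

## 2 Setup and our proof

**Setup.** Fix a finite number $p\ge 2$ of populations. A variant has a parameter $\boldsymbol\theta=(\theta_1,\dots,\theta_p)\in\mathbb R_+^p$, and the prior on these parameters has rate measure $\nu$. Given $\boldsymbol\theta$, the variant's counts $\boldsymbol x\in\{0,1,\dots\}^p$ in one sample from each population have probability mass function $g(\boldsymbol x\mid\boldsymbol\theta)$. The likelihood *factorizes* if $g(\boldsymbol x\mid\boldsymbol\theta)=\prod_i g_i(x_i\mid\theta_i)$ for probability mass functions $g_i(\cdot\mid\theta_i)$, measurable in $\theta_i$. In that case, set

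$$
f_i(\theta_i)=1-g_i(0\mid\theta_i),\qquad \lambda_i=\int f_i(\theta_i)\,\nu(d\boldsymbol\theta),\qquad \lambda_{12}=\int f_1(\theta_1)f_2(\theta_2)\,\nu(d\boldsymbol\theta).
$$

So $\lambda_i$ is the expected number of variants seen in the sample from population $i$, and $\lambda_{12}$ is the expected number seen in both of the first two samples.

All arithmetic is in $[0,\infty]$ with the usual convention $0\cdot\infty=0$, under which multiplication is commutative and associative. Empty products equal $1$. We call $\nu$ a *product measure* if there are measures $\nu_i$ with $\nu(A_1\times\dots\times A_p)=\prod_i\nu_i(A_i)$ for all Borel sets $A_i$. Equivalently,

$$
\int\prod_{i=1}^p h_i(\theta_i)\,\nu(d\boldsymbol\theta)=\prod_{i=1}^p\int h_i\,d\nu_i\qquad\text{for all measurable } h_i:\mathbb R_+\to[0,1]. \tag{1}
$$

For $\sigma$-finite factors, Equation (1) is Tonelli's theorem. Appendix S1 recalls why it holds for arbitrary factors.

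**The theorem and its proof.**

**Theorem 1** (No factorized prior; Anonymous, n.d., Theorem S1)**.** *Suppose the likelihood factorizes. Then at least one of the following fails:*

- *(i) $\nu$ is a product measure;*
- *(ii) $\nu(\mathbb R_+^p)=\infty$;*
- *(iii) $0<\lambda_i<\infty$ for every $i$.*

*Proof.* Under (i),

$$
\boxed{\;\lambda_1\,\lambda_2=\lambda_{12}\;\nu(\mathbb R_+^p),\;} \tag{2}
$$

since by Equation (1) each side equals $a_1a_2\,m_1m_2\,(m_3\cdots m_p)^2$, where $a_i=\int f_i\,d\nu_i$ and $m_i=\nu_i(\mathbb R_+)$. Property (iii) puts the left side in $(0,\infty)$, while (ii) puts the right side in $\{0,\infty\}$. $\square$

Appendix S2 deduces the almost-sure form of the result, which is stated in terms of the two modeling desiderata.

## 3 Comparisons and consequences

**Comparisons.** The earlier proofs also rely on Equation (1), but they transfer the hypotheses from $\nu$ to its factors. Reduced to its essential part, the earlier argument has three steps:

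1. Deduce from (ii) that some $m_k$ is infinite and that the other masses are positive.
2. Choose a coordinate $j\ne k$.
3. Expand $\lambda_j$ and inspect its factors to conclude that $\lambda_j\in\{0,\infty\}$.

Our proof drops the first two steps and replaces the inspection in the third by a reordering of factors. The hypotheses then apply directly to Equation (2), in which no factor $\nu_i$ appears.

**What the identity adds.** The proof uses (iii) only for $i=1,2$. So any two populations with positive, finite expectations already force a product rate measure to be finite, whatever happens in the others. In that case Equation (2) also gives $0<\lambda_{12}<\infty$ and

$$
\nu(\mathbb R_+^p)=\frac{\lambda_1\lambda_2}{\lambda_{12}}.
$$

This is the Lincoln–Petersen formula: the first sample marks variants, the second recaptures them, and the expected overlap determines the expected number of latent variants.

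**Example 1** (Role of the hypotheses)**.** Let $\mu(d\theta)=\theta^{-1}d\theta$ on $(0,1)$, so that $\mu$ has infinite mass and $\int\theta\,\mu(d\theta)=1$. Take $x_i\sim\mathrm{Bernoulli}(\theta_i)$ independently.

- With one population, $\nu=\mu$ satisfies (i)–(iii). So the condition $p\ge2$, implicit in the original statement, is needed.
- With two populations, $\nu=\mu\otimes\delta_0$ satisfies (i) and (ii), with $\lambda_1=1$ and $\lambda_2=0$. So positivity in (iii) is needed.

**Discussion.** The earlier argument is already short once its redundant parts are removed, so the saving in length is modest. We claim neither the theorem nor the capture–recapture formula as new. The simplification is that the theorem is the infinite-mass case of that formula and needs no further argument.

## References

Anonymous. Double trouble: Predicting new variant counts across two heterogeneous populations. Undated manuscript with Appendices S1–S8.

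S. Engelke, J. Ivanovs, and K. Strokorb. Graphical models for infinite measures with applications to extremes. arXiv:2211.15769, 2022.

L. Ghilotti, F. Camerlenghi, T. Rigon, and M. Guindani. Bayesian nonparametric modeling of multivariate count data with an unknown number of traits. arXiv:2510.24526, 2025.

G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

F. C. Lincoln. Calculating waterfowl abundance on the basis of banding returns. *United States Department of Agriculture Circular*, 118, 1930.

L. Masoero, F. Camerlenghi, S. Favaro, and T. Broderick. More for less: Predicting and maximizing genomic variant discovery via Bayesian nonparametrics. *Biometrika*, 109(1):17–32, 2022.

Mathlib community. Independence of functions implies that the measure is a probability measure. Lean library file `Mathlib.Probability.Independence.Integrable`, undated.

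C. G. J. Petersen. The yearly immigration of young plaice into the Limfjord from the German Sea. *Report of the Danish Biological Station*, 6, 1896.

C. C. Sekar and W. E. Deming. On a method of estimating birth and death rates and the extent of registration. *Journal of the American Statistical Association*, 44(245):101–115, 1949.

Y. Shen, L. Masoero, J. G. Schraiber, and T. Broderick. Double trouble: Predicting new variant counts across two heterogeneous populations. arXiv:2403.02154, 2024.

F. Stolf, T. Rigon, and D. B. Dunson. Bayesian inference on beta diversity via feature allocation models. arXiv:2608.11180, 2026.

## Appendix

### S1 Details on product measures

For indicator functions, Equation (1) is the definition of a product measure. It extends to nonnegative simple functions by additivity and homogeneity in each $h_i$, and then to measurable functions by monotone convergence.

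The last step uses the fact that finite products in $[0,\infty]$ commute with increasing limits. If one limit is $0$, that sequence is identically $0$. Otherwise every limit lies in $(0,\infty]$, where multiplication is continuous. No $\sigma$-finiteness is used.

### S2 Details on the desiderata

Take $p=2$. Draw the variant frequencies from a Poisson point process on $[0,1]^2$ whose rate measure $\nu$ is $s$-finite, that is, a countable sum of finite measures. Given the frequencies, each variant appears in a sample from population $i$ with probability $\theta_i$, independently across variants and samples. Consider two requirements.

- **(A)** Each sample almost surely exhibits finitely many variants.
- **(B)** For each $i\in\{1,2\}$, almost surely infinitely many variants have $\theta_i>0$.

Both earlier versions of the second desideratum imply (B). Anonymous [n.d.] asks for infinitely many variants with frequencies in $(0,1)^2$. Shen et al. [2024] ask that new variants always remain to be discovered in each population.

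We use the marking theorem [Last and Penrose, 2017, Theorem 5.6]. If the points of a Poisson process with $s$-finite rate measure $\nu$ receive conditionally independent marks from a probability kernel $K$, then the marked points form a Poisson process with rate measure $\nu(d\boldsymbol\theta)K(\boldsymbol\theta,dx)$. We also use that a Poisson count is almost surely finite if its mean is finite, and almost surely infinite otherwise.

**Corollary S1** (Incompatibility of the desiderata)**.** *If $\nu$ is a product measure, then (A) and (B) cannot both hold.*

*Proof.* Here $f_i(\theta_i)=\theta_i$. By the marking theorem, the number of variants in a sample from population $i$ is Poisson with mean $\lambda_i=\int\theta_i\,\nu(d\boldsymbol\theta)$. So (A) gives $\lambda_i<\infty$.

The number of variants with $\theta_i>0$ is Poisson with mean $\nu(\{\theta_i>0\})$. So (B) gives $\nu(\{\theta_i>0\})=\infty$, whence $\nu$ has infinite mass and $\lambda_i>0$. Properties (i)–(iii) would then all hold, contrary to Theorem 1. $\square$
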